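# Proportional-Integral Distributed Optimization for Switching Topologies: A Short Proof under a Gain Condition, and Divergence without One

Claude

*Autonomous unpublished manuscript*

***Abstract*—Droge and Egerstedt state that index-free proportional-integral distributed optimization reaches the collective optimum when the network switches among connected graphs, with no restriction on the gains. This paper shows that the unrestricted statement is false: for every choice of positive gains, some four-agent quadratic problem meets all of their assumptions and diverges. A corrected theorem is proved by one short Lyapunov computation. It keeps their assumptions (twice continuously differentiable convex costs, a strictly convex sum with a minimizer, connected graphs, and zero initial integrators), needs no dwell time, and adds an explicit lower bound on the proportional gain. The bound is independent of the initial state when the Hessians are bounded. On four agents it is sharp up to an absolute constant.**

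## I. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging estimates with their neighbors. Proportional-integral (PI) methods add two feedback terms to each agent's gradient descent, one for the current disagreement and one for its integral, e.g. [2]. The main theorem of Droge and Egerstedt [1, Theorem 3] asserts that an index-free PI method, with one integrator per agent, still converges when the communication graph switches. Their argument passes through a second algorithm with one integrator per edge, LaSalle's theorem, and an invariance principle for switched systems.

The closest other work is by Kia, Cortés, and Martínez [3], who study the same dynamics. On a fixed graph they allow convex costs and all positive gains [3, Theorem 8]. Under switching they require every cost to be strongly convex with a Lipschitz gradient, along with a gain inequality [3, Proposition 4]. A passivity approach in [4] treats jointly connected graphs, again with strongly convex costs and restricted gains. On the negative side, a sequence of graphs that destabilizes a related discrete-time method is constructed in [5].

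The theorem of [1] cannot be proved as stated, because no choice of gains works for all of the costs it admits. The contribution of this paper is to establish that fact and to give a short, direct proof of a corrected theorem. The corrected theorem covers every cost, switching signal, and initial state allowed in [1], provided that the proportional gain exceeds an explicit threshold. The proof simplifies the Lyapunov argument of [3] and removes its need for strong convexity.

Section II recalls the setting. Section III proves convergence, Section IV gives the counterexamples, and Section V concludes.

## II. Background

This section states the problem, the network model, and the dynamics. The assumptions are those of [1], with the same numbering.

### A. Problem Formulation

Each of $N\ge 2$ agents has a cost $f_i:\mathbb R^n\to\mathbb R$, and the collective cost is $F=\sum_i f_i$.

**Assumption 1.** *Every $f_i$ is convex and twice continuously differentiable, and $F$ is strictly convex.*

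**Assumption 2.** *$F$ has a minimizer $x^*$.*

Agent $i$ keeps an estimate $x_i$ of $x^*$. Write $z=(x_1,\dots,x_N)$, $z^*=(x^*,\dots,x^*)$, and $f(z)=\sum_i f_i(x_i)$.

### B. Network Model

At time $t$ the agents communicate over an undirected graph with Laplacian $L(t)$, measurable in $t$. Put $\mathbb L(t)=L(t)\otimes I_n$.

**Assumption 3.** *The graph is connected at all times.*

Let $\lambda$ be the least value taken by the second smallest eigenvalue of $L(t)$. It is positive because there are finitely many graphs on $N$ nodes. Let $\Pi$ be the orthogonal projection onto the vectors whose $N$ blocks sum to zero. Then

$$
\mathbb L(t)z^*=0,\qquad \Pi\,\mathbb L(t)=\mathbb L(t),\qquad e^T\mathbb L(t)e\ge\lambda\|\Pi e\|^2\quad\text{for all } e\in\mathbb R^{Nn}. \tag{1}
$$

The last assumption is not needed in Section III, but the counterexamples satisfy it.

**Assumption 4.** *For some $\tau>0$, the graph is constant on arbitrarily late intervals of length at least $\tau$.*

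### C. Index-free PI Dynamics

For gains $k_G,k_P,k_I>0$, the dynamics are

$$
\dot z=-k_G\nabla f(z)-k_P\mathbb L(t)z-\nu,\qquad \dot\nu=k_I\mathbb L(t)z,\qquad \nu(0)=0. \tag{2}
$$

Solutions are locally absolutely continuous, and derivatives are understood almost everywhere. The claim of [1, Theorem 3] is that Assumptions 1–4 alone imply $z(t)\to z^*$.

## III. Convergence for Switching Topologies

The graph enters both equations of (2) through the same vector $\mathbb L(t)z$, so it cancels from the derivative of $\nu+(k_I/k_P)z$. This section builds a strict Lyapunov function from that combination and then compares the proof with earlier ones.

### A. Convergence under a Gain Condition

Choose any $R>0$ with

$$
R^2>3\|z(0)-z^*\|^2+\frac{2k_G^2}{k_I\lambda}\|\nabla f(z^*)\|^2, \tag{3}
$$

and any $\ell>0$ such that $\nabla^2f_i(x)\preceq\ell I$ for all $i$ whenever $\|x-x^*\|\le R$. Such an $\ell$ exists by continuity. Neither choice involves $k_P$.

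**Theorem 1.** *Let Assumptions 1, 2, and 3 hold, and let $\ell$ be as above. If*

$$
k_P\lambda>\frac{k_I}{k_P}+\frac{k_G\ell}{4}, \tag{4}
$$

*then the solution of (2) exists for all $t\ge0$, with $z(t)\to z^*$ and $\nu(t)\to-k_G\nabla f(z^*)$. In particular, for given costs, $\lambda$, $z(0)$, $k_G$, and $k_I$, this holds for all sufficiently large $k_P$.*

*Proof:* Put $a=k_I/k_P$, $b=k_G\ell$, and $\kappa=k_P\lambda$, so that (4) reads $\kappa>a+b/4$. Define

$$
e=z-z^*,\qquad u=\nu+k_G\nabla f(z^*),\qquad g=k_G\big(\nabla f(z)-\nabla f(z^*)\big).
$$

Then (2) becomes

$$
\dot e=-(g+u)-k_P\mathbb L e,\qquad \frac{d}{dt}(u+ae)=-a(g+u).
$$

We have $\Pi u=u$ at time zero because $\nabla F(x^*)=0$, and this persists by (1). Also $g=He$, where $H=k_G\int_0^1\nabla^2f(z^*+se)\,ds\succeq0$. When $\|e\|\le R$ we have $H\preceq bI$, hence $H^2\preceq bH$ and $\|g\|^2\le b\,e^Tg$.

Consider the positive definite quadratic form

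$$
V=(2\kappa-a)\|e\|^2+\frac1a\|u+ae\|^2, \tag{5}
$$

and let $X=\sqrt{e^Tg}$, $Y=\|\Pi e\|$, and $Z=\|u\|$. While $\|e\|\le R$, (1) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
-\tfrac12\dot V&=(2\kappa-a)k_P\,e^T\mathbb Le+(2\kappa e+u)^T(g+u)\\
&\ge \kappa(2\kappa-a)Y^2+2\kappa X^2-2\kappa YZ-\sqrt b\,XZ+Z^2=:Q.
\end{aligned}
$$

Completing the squares in $X$ and $Y$ leaves the term

$$
\Big(\frac{\kappa-a}{2\kappa-a}-\frac{b}{8\kappa}\Big)Z^2,
$$

whose coefficient is positive because $\kappa-a>b/4$. Thus $Q\ge0$, with equality only if $X=Y=Z=0$. In that case $u=0$, all $x_i$ equal a common $x$, and

$$
0=e^Tg=k_G(x-x^*)^T\nabla F(x)\ge k_G\big(F(x)-F(x^*)\big),
$$

so $x=x^*$ by strict convexity. Hence $Q$ is a continuous function of $(e,u)$, independent of the graph and positive away from the origin.

As long as $\|e\|\le R$, the function $V$ does not increase from its initial value $V_0$. Since $a<\kappa$ and $a\kappa=k_I\lambda$, (3) then gives

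$$
\|e\|^2\le\frac{V_0}{2\kappa-a}\le\frac{(2\kappa+a)\|e(0)\|^2+\frac2a\|u(0)\|^2}{\kappa}<R^2 .
$$

So $\|e\|$ never reaches $R$, and the solution is bounded and exists for all time. If $V$ had a limit $V_\infty>0$, then $Q$ would have a positive minimum on the compact set $\{V_\infty\le V\le V_0\}$, forcing $V\to-\infty$. Therefore $V\to0$, and so $(e,u)\to0$. ■

If the Hessians are bounded on $\mathbb R^n$, then $\ell$ can be taken to be a global bound. The estimate involving $R$ is then unnecessary, and (4) gives convergence from every $z(0)$.

### B. Relation to Earlier Proofs

Unlike the argument in [1], this proof needs no edge variables, no separate result for static graphs, no dwell time, and no invariance principle.

Its ingredients come from earlier work. The function (5) is of the type used in [3, eq. (14)], which is also paired there with the cocoercivity inequality $\|g\|^2\le b\,e^Tg$. Gharesifard and Cortés [6] had combined a similar function with cocoercivity for different dynamics on a fixed digraph. Raising the gain to handle locally Lipschitz gradients is suggested in [3, Remark 3].

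The simplification lies in the choice of weights. The proof in [3] rotates to average and disagreement coordinates, weights the two differently, and introduces an auxiliary parameter subject to two inequalities. It then obtains definiteness from strong convexity. Here the single weight $2\kappa-a$ removes the rotation and the parameter, and definiteness follows from strict convexity of the sum alone. If the costs are strongly convex, then $X^2$ dominates a positive multiple of $\|e\|^2$. In that case $Q\ge\delta V$ for some $\delta>0$, and convergence is exponential, as in [3].

## IV. Examples: Failure of Convergence under Switching

This section shows that neither term on the right of (4) can be dropped, and then locates the gaps in the argument of [1].

### A. Index-free Dynamics

The mechanism is classical parametric resonance: an oscillator gains energy when its stiffness is switched at the right moments, as in Meissner's equation [7]. The work is in choosing costs for which (2) contains an almost undamped oscillator, whatever the gains.

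**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k_G,k_P,k_I,\ell>0$ satisfy*

$$
k_P\le c\,\max\{k_I/k_P,\;k_G\ell\}. \tag{6}
$$

*Then there exist four quadratic costs in dimension $n\le2$ with $\nabla^2f_i\preceq\ell I$, a periodic switching between the four-cycle and the complete graph, and an initial state $z(0)$, such that Assumptions 1–4 hold and $z(t)$ is unbounded under (2).*

*Proof:* The vector $(1,1,-1,-1)$ is a Laplacian eigenvector of the complete graph, with eigenvalue $\sigma=4$, and of the cycle 1–2–3–4–1, with eigenvalue $\sigma=2$. In a rescaled time $s$, specified below, alternate between the complete graph for a duration $\pi/4$ and the cycle for a duration $\pi/(2\sqrt2)$. Call the period $T$, and let primes denote derivatives in $s$.

Each stage lasts a quarter of a period of the oscillator

$$
y'=-w,\qquad w'=\sigma y, \tag{7}
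$$

and so maps $(y,w)$ to $(-w/\sqrt\sigma,\sqrt\sigma\,y)$. The map of (7) over $[0,T]$ is therefore $\operatorname{diag}(-\sqrt2,-1/\sqrt2)$. We realize a small perturbation of this map inside (2). As before, $a=k_I/k_P$ and $b=k_G\ell$. All implied constants below are absolute.

*Case 1: $b>a$.* Take $n=2$ and

$$
k_Gf_i(x)=\tfrac12\big(\sqrt{b-a}\;x^{(1)}\pm\sqrt a\;x^{(2)}\big)^2,
$$

with the plus sign for $i=1,2$ and the minus sign for $i=3,4$. Each $f_i$ is convex with Hessian of norm $\ell$, and $F$ is strictly convex with $x^*=0$. With $r=\sqrt{(b-a)/a}$, the states

$$
x_1=x_2=(p,rq),\qquad x_3=x_4=(-p,rq),\qquad \nu_1=\nu_2=-\nu_3=-\nu_4=(v,0)
$$

form an invariant subspace for both graphs, on which

$$
\dot p=-(b-a)(p+q)-k_P\sigma p-v,\qquad \dot q=-a(p+q),\qquad \dot v=k_I\sigma p.
$$

Put $\epsilon=\sqrt{k_P/b}\le\sqrt c$ and $\rho=a/b\in(0,1)$, and change variables to

$$
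d=p+q,\qquad y=p-(1-\rho)d,\qquad w=\frac{v}{\epsilon b},\qquad s=\epsilon at.
$$

With $p=y+(1-\rho)d$, the system becomes

$$
y'=-w-\epsilon\sigma p,\qquad w'=\sigma y+\sigma(1-\rho)d,\qquad \rho\epsilon\,d'=-d+\epsilon y'. \tag{8}
$$

Require $c\le1/64$, so that $\epsilon\le1/8$. Let $\xi=(y,w,d)$ solve (8) with $\|\xi(0)\|_\infty\le1$, and let $m(s)=\max_{[0,s]}\|\xi\|_\infty$. Then $|p|\le2m$, $|y'|\le2m$, and $|w'|\le8m$. Variation of constants in the last equation of (8) gives

$$
|d(s)|\le\exp(-s/\epsilon)+2\epsilon\,m(s). \tag{9}
$$

It follows that $m(s)\le1+\frac14m(s)+8\int_0^sm$, so $m(T)=O(1)$ by Gronwall's inequality. By (9), both $|d(T)|$ and $\int_0^T|d|$ are $O(\epsilon)$. Thus $(y,w)$ solves (7) with a forcing term whose $L^1$ norm on $[0,T]$ is $O(\epsilon)$. The map of (8) over one period is therefore

$$
\Phi=\operatorname{diag}(-\sqrt2,\,-1/\sqrt2,\,0)+O(\sqrt c).
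$$

*Case 2: $b\le a$.* Here (6) gives $k_P^2\le ck_I$. Take $n=1$ and $k_Gf_i(x)=hx^2/2$, where $h=\min\{b,k_P\}$. Put $s=\sqrt{k_I}\,t$. On the invariant subspace

$$
z=y\,(1,1,-1,-1),\qquad \nu=\sqrt{k_I}\,w\,(1,1,-1,-1),
$$

the dynamics are

$$
y'=-w-\frac{h+k_P\sigma}{\sqrt{k_I}}\,y,\qquad w'=\sigma y.
$$

The damping coefficient is at most $5\sqrt c$. The map of $\xi=(y,w)$ over one period is therefore $\Phi=\operatorname{diag}(-\sqrt2,-1/\sqrt2)+O(\sqrt c)$.

*Growth.* Fix $c$ so small that, in both cases, the error in $\Phi$ has induced $\infty$-norm at most $1/4$. Suppose that $\|\xi\|_\infty=|y|$. The first coordinate of $\Phi\xi$ then has modulus at least $(\sqrt2-\frac14)|y|\ge1.1|y|$. Every other coordinate has modulus at most $(\frac1{\sqrt2}+\frac14)|y|\le|y|$. So the first coordinate remains the largest, and the estimate can be iterated.

Start with $y=1$ and the other coordinates of $\xi$ equal to zero, which gives $\nu(0)=0$. After $k$ periods, $|y|\ge1.1^k$. Since $y$ is a linear function of $z$ alone, $z$ is unbounded. ■

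Any positive gains satisfy (6) once $\ell$ is large. Hence [1, Theorem 3] fails for every fixed choice of positive gains. A longer dwell time, fixed independently of the costs, does not repair it: in Case 1 the switches are at least $\pi/(4\epsilon a)$ apart, and this tends to infinity with $\ell$.

For these two graphs $\lambda=2$. Theorem 1 therefore gives convergence for all admissible costs with Hessians bounded by $\ell$ as soon as $k_P>\max\{k_I/k_P,k_G\ell\}$. Comparison with (6) shows that (4) is sharp on this network up to an absolute constant.

### B. Edge-indexed Dynamics

The proof in [1] identifies the $z$-trajectory of (2) with that of

$$
\dot z=-k_G\nabla f(z)-k_P\mathbb L(t)z-k_I'\mathbb D(t)\mu,\qquad \dot\mu=k_I'\mathbb D(t)^Tz, \tag{10}
$$

where $\mathbb D(t)$ is the aggregate incidence matrix and $\mu$ holds one multiplier for each possible edge. The identification moves $\mathbb L(t)$ outside a time integral [1, eq. (15)], which is not valid when the graph changes.

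The convergence claimed for (10) in [1, Theorem 2] also fails, because different graphs need not share an optimal multiplier. Take $f_1(x)=f_2(x)=(x-1)^2$ and $f_3(x)=(x+2)^2$, so that $x^*=0$. Alternate periodically between the paths 1–2–3 and 2–1–3.

Suppose that $(z,\mu)\to(z^*,\mu^*)$. Each graph recurs on intervals of fixed length, so the expression for $\dot z$ must vanish at $(z^*,\mu^*)$ for both graphs. Agent 1 is a leaf of the first path and agent 2 is a leaf of the second. Both are attached by the edge $\{1,2\}$, whose multiplier enters their equations with opposite signs. Adding these two equations gives $f_1'(0)+f_2'(0)=0$, whereas this sum equals $-4$. The contradiction holds for all positive gains.

## V. Conclusion

Under Assumptions 1–4 alone, index-free PI distributed optimization can diverge, whichever positive gains are fixed in advance. With the gain condition (4), a single quadratic Lyapunov function proves convergence under Assumptions 1–3, for arbitrary switching and without strong convexity. On four agents, both terms of the condition are necessary up to a constant factor. When the Hessians are unbounded, the threshold obtained for $k_P$ depends on the initial state, and whether that dependence can be removed is not settled here.

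## References

[1] G. Droge and M. Egerstedt, "Proportional integral distributed optimization for dynamic network topologies," in *American Control Conference*, 2014.

[2] G. Droge, H. Kawashima, and M. Egerstedt, "Continuous-time proportional-integral distributed optimization for networked systems," arXiv:1309.6613.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015. Numbering follows arXiv:1401.4432.

[4] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468.

[5] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[6] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

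[7] E. Meissner, "Ueber Schüttelerscheinungen in Systemen mit periodisch veränderlicher Elastizität," *Schweizerische Bauzeitung*, vol. 72, 1918.
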